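# Fixing the Number of Seeds in Advance: A $1-e^{-1/e}$ Barrier in Incentivized Social Advertising

Claude

*Autonomous unpublished manuscript*

**Abstract.** In incentivized social advertising, one budget pays for both the seed users and the engagements they generate. The platform earns the smaller of the number of engagements and the money left after seeding. Tang and Yuan introduced this objective and gave an adaptive policy with ratio $(1-e^{-1/2})/4\approx0.098$ when no seed costs more than half the budget. Their policy adapts its choice of seeds but fixes its spending limit in advance. We determine how far this approach can be improved when all affordable seeds have the same cost. Let $\beta=1-e^{-1/e}\approx0.3078$. On every independent cascade network, a greedy policy that fixes its number of seeds in advance earns a $\beta$ fraction of the optimal adaptive revenue. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time policy that fixes this number in advance guarantees $\beta+\varepsilon$. We also construct networks on which every fixed seed set earns at most a $\beta+\varepsilon$ fraction, so the adaptivity gap is at least $1/\beta\approx3.249$. For equal costs, the gap is exactly $1/\beta$ in a model with independent feedback that contains these networks. Both guarantees extend to unequal costs with a loss that vanishes as the costs become small relative to the budget.

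## 1. Introduction

A platform that runs an incentivized advertising campaign pays some users, the seeds, to endorse an ad. It then charges the advertiser for each engagement as the ad spreads. Both payments come out of one budget $B$, so money spent on seeds is no longer available as revenue. Tang and Yuan (2021) model the expected revenue of a seed set $S$ as

$$f_{exp}(S)=\mathbb E\big[\min\{g(S,\Phi),\,B-c(S)\}\big],$$

where $g(S,\Phi)$ is the random number of engagements and $c(S)$ is the cost of the seeds.

The platform must decide whom to hire and how much to spend. The second decision does not arise in influence maximization, where it never hurts to use the whole budget. Here, a platform whose ad has gone viral should stop hiring, while one whose ad has stalled may do best to spend almost everything. The algorithms of Tang and Yuan, including the adaptive one, settle their spending limit before the campaign starts. This paper measures what is lost by doing so.

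Throughout, the benchmark is the expected revenue $\mathrm{OPT}$ of an optimal adaptive policy, and

$$\beta=1-e^{-1/e}=0.3077\ldots,\qquad \kappa=\frac{\beta}{1-1/e}=0.4869\ldots$$

A user is *eligible* if her cost is less than $B$. Costs are *equal* if all eligible users have the same cost.

**Our Results:**

- In the non-adaptive setting, we construct networks with equal costs on which no seed set earns more than $(\beta+\varepsilon)\mathrm{OPT}$ (Theorem 1). This bound needs no complexity assumption.
- The construction is optimal among instances with equal costs and independent feedback, as defined in Section 3.3. Every such instance has a seed set that earns $\beta\,\mathrm{OPT}$. With independent feedback and arbitrary costs, some set earns $\mathrm{OPT}/6$ (Theorem 2).
- In the adaptive setting, we study *committed* policies, which fix the number of seeds in advance and then choose the seeds adaptively. With equal costs, a committed greedy policy earns $\beta\,\mathrm{OPT}$ on every network (Theorem 3). No polynomial-time committed policy guarantees $(\beta+\varepsilon)\mathrm{OPT}$ unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 4).

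If eligible costs are unequal but at most $\delta B$, both guarantees of $\beta$ become $(1-O(\delta))\beta$.

## 2. Related Work

**Influence Maximization and Social Advertising.** Kempe et al. (2003) formulated influence maximization, and Golovin and Krause (2011) analyzed its adaptive version. Aslay et al. (2017) and Han et al. (2021) study incentivized advertising with several advertisers and a different objective. The closest work is Tang and Yuan (2021), who compare their non-adaptive algorithm with the best set and their adaptive policy with the best policy. They give no impossibility result and do not compare the two optima. The worst-case ratio of these optima is the *adaptivity gap*.

For influence maximization with full-adoption feedback, Chen and Peng (2019) showed that the gap is at least $e/(e-1)$. This was recently raised to $(3+\sqrt5)/2\approx2.618$ by de Azevedo and Hennebelle (2026). Choosing $k$ seeds among $n$ users is the special case of the revenue problem with all costs $n$ and $B=(k+1)n$. Hence $2.618$ is also a lower bound for revenue, and it is the best earlier one we know. Our bound of $1/\beta$ is specific to revenue.

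**Submodular Optimization.** For independent stochastic items and a monotone submodular objective, the adaptivity gap is $e/(e-1)$ under a matroid constraint (Asadpour and Nazerzadeh 2016). It is $2$ under prefix-closed constraints (Bradac et al. 2019).

We borrow several tools from this literature. Lemma 1 is essentially the tight example of Asadpour and Nazerzadeh. Lemma 5 follows their version of the Poisson-clock argument of Calinescu et al. (2007), and uses pipage rounding (Ageev and Sviridenko 2004). Feige et al. (2004) combined weighted copies of Feige's (1998) coverage instance to prove hardness for min-sum set cover, and our reduction also uses weighted copies. The new ingredients are the network of Section 4.2 and the decomposition of revenue in Lemma 4, which meet at the constant $\beta$.

## 3. Preliminaries and Problem Statement

### 3.1. Propagation and Revenue

Each edge of a directed network is live independently with a given probability, and is blocked otherwise. An edge of probability one is *sure*. For a realization $\phi$, let $g(S,\phi)$ count the users reachable from $S$ along live edges, including $S$ itself. Each user $v$ has a cost $c(v)>0$, and the revenue is

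$$f(S,\phi)=\min\{g(S,\phi),B-c(S)\}.$$

A policy hires seeds one at a time. After each hire it receives *full-adoption feedback*, meaning the states of all edges that leave reached users. We write $f_{avg}(\pi)$ for the expected revenue of policy $\pi$, and $\mathrm{OPT}=f_{avg}(\pi^*)$ for the optimum. A hire that brings spending to $B$ or more is never better than stopping. We may therefore take $\pi^*$ to be deterministic, to hire only eligible users, and to spend at most $B$. We assume that some user is eligible.

For a sequence $O$ of users, $O[t]$ denotes its longest prefix of cost at most $t$.

### 3.2. Committed Policies

**Definition 1.** On an instance with equal costs, a policy is *committed* if it chooses a number $k$ before any feedback, possibly at random, and then hires exactly $k$ eligible users.

Every fixed set of eligible users is a committed policy. So is the adaptive policy of Tang and Yuan when run on the eligible users. It tosses a coin and then hires either one seed or as many as fit within a fixed limit.

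### 3.3. Independent Feedback

The budget is *exhausted* if $g(S,\Phi)\ge B-c(S)$. Further hires then only lower the revenue, so an optimal policy stops. The following model allows a general stochastic submodular function in place of a cascade.

**Definition 2.** An instance has *independent feedback* if there are mutually independent random variables $Z$ and $X_v$, one *signal* $X_v$ for each eligible $v$, all with finite ranges, such that:

1. $g(S,\Phi)=\hat g_Z(X_S)$, where $X_S=\{(v,X_v):v\in S\}$ and each $\hat g_Z$ is a monotone submodular function on sets of user–signal pairs with $\hat g_Z(\emptyset)=0$;
2. after hiring $v$, the platform learns $X_v$ and whether the budget is exhausted.

Call a network *shallow* if no edge enters an eligible user, and every edge that is not sure either leaves an eligible user or enters a user who reaches at least $B$ users along sure edges. Bipartite networks with edges from eligible to ineligible users are examples.

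Shallow networks with full-adoption feedback fit Definition 2. Take $X_v$ to be the set of live edges leaving $v$, and $Z$ to be the states of all other edges. Then $\hat g_Z$ is a coverage function. Until the budget is exhausted, every observed edge of $Z$ that is not sure must be blocked. The feedback up to that point therefore reveals nothing beyond item 2.

### 3.4. Three Integrals

For $w\in[0,1]$, let $q(w)=1-\beta\max\{1,w/\kappa\}$. This function equals $1-\beta=e^{-1/e}$ on $[0,\kappa]$. It then falls linearly, with slope $-(1-1/e)$, to $q(1)=1/e$. Direct integration gives

$$\int_\kappa^1\frac{dw}{q(w)}=1,\qquad \int_\kappa^1\frac{w\,dw}{q(w)}=\frac{\kappa^2}{\beta},\qquad \int_0^1\ln\frac1{q(w)}\,dw=1-\kappa. \tag{1}$$

## 4. Non-Adaptive Seed Selection Problem

### 4.1. Warming Up: A Single Block

Fix integers $N\ge3$ and $K\ge1$. A *block* is a bipartite network with edges from $I$ *influencers* to $M$ *followers*. The block is *coverable* if some policy hires at most $K$ influencers and reaches at least $(1-1/N)M$ followers in expectation. A set of $yK$ influencers is *typical* if it reaches at most $(1-e^{-y}+2/N)M$ followers in expectation.

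We will use the following estimate, valid for $m\ge2$ and $y\ge0$:

$$(1-1/m)^{ym}\ge e^{-y}e^{-y/(m-1)}\ge e^{-y}-\frac{ye^{-y}}{m-1}\ge e^{-y}-\frac1m. \tag{2}$$

**Lemma 1.** *For $K=N^3$, there is a coverable block in which every set of influencers is typical.*

*Proof:* Take $M=N^2$ followers. Give each follower $K$ private influencers, each joined to her by an edge of probability $1/N$.

Consider the policy that keeps hiring a fresh influencer of an unreached follower, for at most $K$ hires. Its number of reached followers is distributed as $\min\{M,Y\}$, where $Y$ is binomial with mean $M$ and variance at most $M$. The expectation is at least $M-\sqrt M=(1-1/N)M$.

By concavity, a fixed set of $yK$ influencers reaches at most $M(1-(1-1/N)^{yN})$ followers in expectation. It is typical by (2). $\Box$

### 4.2. The Hard Network

We combine copies of a block of two kinds. Ordinary copies bring a small, steady revenue and reward spending nearly everything. Viral copies occasionally exhaust the budget and reward spending little.

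Given a block, set

$$L=N(I+M),\qquad c_0=N^2ML,\qquad B=NKc_0,\qquad D=(1-\beta)NML.$$

The network $G$ has a *hub* with sure edges to $B$ private leaves. It also has one copy of the block for each $w\in W=\{1/N,\dots,(N-1)/N\}$.

- If $w\le\kappa$, the copy is *ordinary*. Each follower has sure edges to $L$ private leaves.
- If $w>\kappa$, the copy is *viral*. Each follower has a *trigger* edge to the hub. Its probability is a rational number in $[(1-1/N)p_w,\,p_w]$, where $p_w=D/(NMB\kappa q(w))$.

Influencers cost $c_0$ and all other users cost $B$. Thus $G$ is shallow and has equal costs. Define

$$a(w,x)=\begin{cases}1/q(w),&w\le\kappa,\\ x/(\kappa q(w)),&w>\kappa.\end{cases}$$

The parameters are chosen so that

$$ML=\frac DN\,a(w,x)\quad(w\le\kappa),\qquad Mp_w\cdot xB=\frac DN\,a(w,x)\quad(w>\kappa). \tag{3}$$

In words, $a(w,x)$ measures the worth of copy $w$ when a fraction $x$ of the budget remains. For $x\le1$ we have $a(w,x)\le e/\kappa<6$. All constants hidden in $O(\cdot)$ below are absolute.

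**Lemma 2.** *If the block is coverable, then*

$$\mathrm{OPT}\ge D\Big(\frac{\kappa}{\beta(1-\beta)}-O(1/N)\Big).$$

*Proof:* Visit the copies in decreasing order of $w$, running the covering policy in each. Stop after any copy in which the hub is reached. After copy $w$, at least $wB$ of the budget remains.

Condition on the edges inside the blocks. Let $\Gamma_w$ be the fraction of followers that the covering policy would reach in copy $w$. The trigger probabilities sum to at most $6D/B\le6/N^2$.

With probability at least $1-6/N^2$, no trigger is live. The policy then visits every copy and retains at least $B/N\ge NML$ of the budget. It therefore earns at least $\sum_{w\le\kappa}\Gamma_wML$.

Now take one of the $\Gamma_wM$ followers in a viral copy $w$. With probability at least $(1-1/N)(1-6/N^2)p_w$, hers is the only live trigger. The policy then earns at least $wB$.

These events are disjoint, and $\mathbb E[\Gamma_w]\ge1-1/N$. By (3),

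$$\mathrm{OPT}\ge(1-O(1/N))\,\frac DN\sum_{w\in W}a(w,w).$$

The function $a(w,w)$ is bounded and monotone, so $\frac1N\sum_w a(w,w)$ is within $O(1/N)$ of its integral. By (1), that integral is $\frac{\kappa}{1-\beta}+\frac\kappa\beta=\frac{\kappa}{\beta(1-\beta)}$. $\Box$

**Lemma 3.** *Every seed set $S$ has $f_{exp}(S)\le8D$. If the influencers of $S$ in each copy form a typical set, then*

$$f_{exp}(S)\le D\Big(\frac{\kappa}{1-\beta}+O(1/N)\Big).$$

*Proof:* If $c(S)\ge B$, the revenue is at most zero. So assume that $S$ contains only influencers and that $c(S)=(1-x)B$ with $0<x\le1$. Let $S$ have $y_wK$ influencers in copy $w$, so that $\frac1N\sum_wy_w=1-x$. Let $\gamma_w$ be the expected fraction of followers reached there.

The network has at most $L\le2D/N$ influencers and followers. If the hub is reached, the revenue is $xB$. Otherwise it is at most $L$ plus the number of reached leaves in ordinary copies. A union bound over the triggers and (3) give

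$$f_{exp}(S)\le\frac{2D}N+\frac DN\sum_{w\in W}a(w,x)\gamma_w\le8D.$$

For typical sets, it remains to bound $J=\frac1N\sum_wa(w,x)(1-e^{-y_w})$. Put $\lambda=x/\kappa$. The inequality $e^t\ge1+t$ gives, for all $a>0$,

$$a(1-e^{-y})\le a-\lambda\big(1+\ln(a/\lambda)-y\big).$$

Apply this to each term and replace the sums of $a(w,x)$ and $\lambda(1+\ln(a(w,x)/\lambda))$ by integrals. Both functions are bounded uniformly in $x$ and are monotone on each side of $w=\kappa$, so the error is $O(1/N)$. By (1),

$$\int_0^1a(w,x)\,dw=\frac\kappa{1-\beta}+\lambda,\qquad \int_0^1\ln\frac{a(w,x)}\lambda\,dw=1-\kappa-\kappa\ln\lambda.$$

Using $\frac1N\sum_wy_w=1-\kappa\lambda$, we obtain

$$J\le\frac\kappa{1-\beta}+\kappa\lambda\,(1+\ln\lambda-\lambda)+O(1/N).$$

The middle term is never positive. $\Box$

Applying Lemmas 2 and 3 to the block of Lemma 1, with $N$ large, proves the main result of this section.

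**Theorem 1.** *For every $\varepsilon>0$, there is a shallow network with equal costs on which $\mathrm{OPT}>0$ and $f_{exp}(S)\le(\beta+\varepsilon)\mathrm{OPT}$ for every seed set $S$. The common eligible cost can be taken to be at most $\varepsilon B$.*

### 4.3. A Matching Bound under Independent Feedback

We reserve an amount $C$ for seeding. If all eligible users cost $c_0$, let

$$C=kc_0,\qquad k=\big\lfloor(1-\kappa)B/c_0+\kappa\big\rfloor. \tag{4a}$$

Since $c_0<B$, we have $k\ge1$ and $C<B$. For arbitrary costs, let

$$C=(1-\kappa)B. \tag{4b}$$

In either case, write

$$u=B-C,\qquad h(S,\phi)=\min\{g(S,\phi),u\},\qquad l(S)=\mathbb E[h(S,\Phi)].$$

The next lemma bounds the revenue at any stopping time by a mixture of values of $h$. It requires only that $g(\cdot,\phi)$ be monotone with $g(\emptyset,\phi)=0$. We use it again in Section 5.

**Lemma 4.** *For either choice of $C$, there is a non-increasing function $\tau:[0,1]\to[0,B]$ with $\int_0^1\tau(\theta)\,d\theta\le C$ and the following property. For every sequence $O$ of distinct eligible users with $c(O)\le B$, every prefix $T$ of $O$, and every $\phi$,*

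$$\beta f(T,\phi)\le\int_0^1e^{-\theta}\,h\big(O[\tau(\theta)],\phi\big)\,d\theta.$$

*Proof:* Define the non-increasing function

$$y(t)=-\ln\big(1-\beta\max\{1,(B-t)/u\}\big).$$

Under (4b), its domain is $[0,B]$. Under (4a), its domain consists of the positive multiples of $c_0$ up to $B$. Let $\tau(\theta)$ be the largest $t$ in the domain with $y(t)\ge\theta$, or zero if there is none.

Under (4b), $y(t)=-\ln q(1-t/B)$. Thus $y\le1$, and (1) gives $\int_0^1\tau=\int_0^By=C$. Under (4a), Appendix A.1 shows that $y$ is well defined, that $y\le1$, and that $\int_0^1\tau=c_0\sum_iy(ic_0)\le C$.

Let $t_i$ be the cost of the first $i$ users of $O$. Let $d_i\ge0$ be the increase in $h(\cdot,\phi)$ caused by the $i$th user. The claim is trivial if $T$ is empty. If $T$ has $m\ge1$ users, then

$$f(T,\phi)\le\max\Big\{1,\frac{B-t_m}u\Big\}\,h(T,\phi)\le\sum_i\max\Big\{1,\frac{B-t_i}u\Big\}\,d_i.$$

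Multiplying by $\beta$ gives

$$\beta f(T,\phi)\le\sum_i(1-e^{-y(t_i)})\,d_i=\int_0^1e^{-\theta}\sum_{i:\,y(t_i)\ge\theta}d_i\;d\theta.$$

The indices in the last sum form the prefix $O[\tau(\theta)]$. $\Box$

Under independent feedback, call a random sequence $O$ of distinct eligible users *admissible* if it is a function of the signals, it always costs at most $B$, and each event $\{v\in O[t]\}$ is independent of $X_v$.

**Lemma 5.** *Let $O$ be admissible, and let $T$ be any random prefix of $O$. There are a set $S$, a user $v$ and a number $\alpha\in[0,1)$ such that*

$$c(S)+\alpha c(v)\le C,\qquad (1-\alpha)\,l(S)+\alpha\,l(S\cup\{v\})\ge\beta\,\mathbb E[f(T,\Phi)]. \tag{5}$$

*The members of $S$, and also $v$ if $\alpha>0$, occur in $O$ with positive probability.*

*Proof:* For a set $Q$ of user–signal pairs, let $H(Q)=\mathbb E_Z[\min\{\hat g_Z(Q),u\}]$. This function is monotone and submodular. Write $H(v,\xi\mid Q)$ for the gain from adding $(v,\xi)$ to $Q$. Put

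$$p_v(\xi)=\Pr[X_v=\xi],\qquad x_v(t)=\Pr[v\in O[t]],\qquad A(t)=\mathbb E[h(O[t],\Phi)].$$

Since $Z$ is independent of the signals, $A(t)=\mathbb E[H(X_{O[t]})]$. By admissibility, $(v,\xi)$ belongs to $X_{O[t]}$ with probability $x_v(t)p_v(\xi)$. Hence, for every $Q$,

$$A(t)\le H(Q)+\sum_{v,\xi}x_v(t)p_v(\xi)\,H(v,\xi\mid Q). \tag{6}$$

Let $z_v(\theta)=\int_\theta^1x_v(\tau(\theta'))\,d\theta'$. Let $R_\theta$ contain each pair $(v,\xi)$ independently with probability $1-e^{-z_v(\theta)p_v(\xi)}$, and put $\Psi(\theta)=\mathbb E[H(R_\theta)]$. The function $\Psi$ is Lipschitz, and $\Psi(1)=0$. By (6), for almost every $\theta$,

$$-\Psi'(\theta)=\sum_{v,\xi}x_v(\tau(\theta))p_v(\xi)\,\mathbb E[H(v,\xi\mid R_\theta)]\ge A(\tau(\theta))-\Psi(\theta).$$

Multiply by $e^{-\theta}$, integrate, and apply Lemma 4:

$$\Psi(0)\ge\int_0^1e^{-\theta}A(\tau(\theta))\,d\theta\ge\beta\,\mathbb E[f(T,\Phi)].$$

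Write $z_v=z_v(0)$. Then $z_v\le1$ and $\sum_vc(v)z_v\le\int_0^1\tau\le C$.

Fix a user $v$ and condition on the set $Q$ of pairs belonging to other users. By submodularity, the pairs of $v$ in $R_0$ add at most $z_v\sum_\xi p_v(\xi)H(v,\xi\mid Q)$ in expectation. This is exactly the expected gain from hiring $v$ with probability $z_v$. Make this replacement for one user at a time. It follows that hiring each $v$ independently with probability $z_v$ gives $l$ an expected value of at least $\Psi(0)$.

Because $l$ is submodular, this expected value is convex along any line that raises one coordinate of $z$ and lowers another. While two coordinates are fractional, move them along the line that preserves $\sum_vc(v)z_v$ to its better endpoint. At the end, at most one coordinate is fractional. Take its value as $\alpha$ and its user as $v$, with $\alpha=0$ if there is none. Take the coordinates equal to one as $S$. $\Box$

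**Theorem 2.** *Consider an instance with independent feedback, and let $\gamma=\max_Sf_{exp}(S)$.*

1. *With equal costs, $\gamma\ge\beta\,\mathrm{OPT}$.*
2. *If every eligible cost is at most $\delta B$, where $\delta<1/3$, then $\gamma\ge(1-3\delta)\beta\,\mathrm{OPT}$.*
3. *With arbitrary costs, $\gamma\ge\mathrm{OPT}/6$.*

*Proof:* Run $\pi^*$ on the true signals, but always tell it that the budget is not exhausted. Stop when it stops or reaches a history of probability zero. Let $O$ be the resulting sequence. Changing $X_v$ cannot affect this run before $v$ is hired, so $O$ is admissible. The real run stops at exhaustion, so it hires a prefix $T$ of $O$.

We will use the fact that, whenever $c(S')\le B$,

$$f_{exp}(S')\ge\min\{1,(B-c(S'))/u\}\;l(S'). \tag{7}$$

For part 1, apply Lemma 5 with (4a). If $\alpha=0$, take $S$. Otherwise $|S|<k$, so $S\cup\{v\}$ costs at most $C$, and we take that set. The claim follows from (5) and (7).

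For part 2, use (4b) and choose the set in the same way. It costs at most $C+\delta B$, so the factor in (7) is at least $1-\delta/\kappa\ge1-3\delta$.

For part 3, again use (4b). The sequence $O$ contains at most one user of cost above $B/2$. Delete that user from $O$ and $T$ to obtain $O'$ and $T'$. The sequence $O'$ is admissible for the same reason as $O$. Subadditivity gives

$$f(T,\Phi)\le f(T',\Phi)+\sum_{v\in O\setminus O'}f(\{v\},\Phi).$$

The event $\{v\in O\}$ is independent of $(X_v,Z)$, so the last sum has expectation at most $\gamma$. Lemma 5, applied to $O'$ and $T'$, therefore gives

$$\beta(\mathrm{OPT}-\gamma)\le(1-\alpha)\,l(S)+\alpha\,l(S\cup\{v\}). \tag{8}$$

We claim that the right side is at most $(2-\kappa)\gamma$. We have $l(S)\le\gamma$. If $\alpha>0$, then $c(v)\le B/2\le C$, so $l(\{v\})\le\gamma$ as well. By subadditivity, this proves the claim when $\alpha\le1-\kappa$.

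Otherwise, put $\sigma=1-\alpha<\kappa$. The set $S\cup\{v\}$ costs at most $C+\sigma B/2$, so (7) gives $l(S\cup\{v\})\le2\kappa\gamma/(2\kappa-\sigma)$. The right side of (8) is then at most

$$\Big(1+\frac{\sigma(1-\sigma)}{2\kappa-\sigma}\Big)\gamma\le(2-\kappa)\gamma,$$

since the fraction increases on $[0,\kappa]$. Thus $\mathrm{OPT}\le(1+(2-\kappa)/\beta)\gamma\le6\gamma$. $\Box$

Theorems 1 and 2 show that, with equal costs, the adaptivity gap is exactly $1/\beta$, both under independent feedback and on shallow networks.

## 5. Adaptive Seed Selection Problem

We now return to arbitrary networks with full-adoption feedback. Keep $C$, $u$ and $h$ from Section 4.3. Let $\Delta(v\mid\psi)$ be the expected increase in $h$ from hiring $v$, given the feedback $\psi$ received so far.

**Design of the Policy $\pi^C$.** The policy is the benefit-cost greedy policy of Tang and Yuan with different parameters. It limits spending by (4a) or (4b), and it truncates engagements at $B-C$ rather than at $B$.

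> **Algorithm 1: Greedy Policy $\pi^C$**
>
> 1. Start with no seeds.
> 2. Find an eligible user $v$, not yet hired, who maximizes $\Delta(v\mid\psi)/c(v)$.
> 3. If there is none, or if hiring $v$ would raise spending above $C$, stop.
> 4. Hire $v$, update $\psi$, and return to step 2.

With equal costs and (4a), $\pi^C$ is committed.

**Performance Analysis.** The function $h$ is adaptive submodular, meaning that $\Delta(v\mid\psi)$ cannot increase as $\psi$ is extended (Tang and Yuan 2021, Lemma 7). Indeed, the gain from $v$ is the smaller of her spread among unreached users and the room left below $u$, and both can only shrink.

**Theorem 3.** *On every independent cascade network:*

1. *With equal costs and $C$ given by (4a), $f_{avg}(\pi^C)\ge\beta\,\mathrm{OPT}$.*
2. *If every eligible cost is at most $\delta B$, where $\delta\le1/2$, and $C$ is given by (4b), then $f_{avg}(\pi^C)\ge(1-2\delta)\beta\,\mathrm{OPT}$.*

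*Estimating $\Delta$ by sampling gives a randomized polynomial-time policy that loses a further factor of at most $1-\varepsilon$.*

*Proof:* Let the greedy rule run without a spending limit, and imagine that each seed is paid continuously. At spending level $s$, let $S(s)$ be the set of fully paid seeds. Let $\rho(s)$ be the largest ratio $\Delta(v\mid\psi)/c(v)$ given their feedback, or zero if no eligible user remains. Put

$$F(s)=\mathbb E\int_0^s\rho(s')\,ds'.$$

Since $\rho$ is non-increasing, $F$ is concave. Whether a seed belongs to $S(s)$ is decided before her cascade is seen. Hence

$$\mathbb E[h(S(s),\Phi)]=\mathbb E\int_0^{c(S(s))}\rho(s')\,ds'\le F(s). \tag{9}$$

Let $O$ be the sequence hired by $\pi^*$, and let $A(t)=\mathbb E[h(O[t],\Phi)]$. As in Golovin and Krause (2011), append the users of $O[t]$ to $S(s)$ one at a time. By adaptive submodularity, each appended user $v$ adds at most $c(v)\rho(s)$ in conditional expectation. Their total cost is at most $t$, so

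$$A(t)\le F(s)+t\,\mathbb E[\rho(s)]\qquad\text{for all }s,t\ge0. \tag{10}$$

Set $s(\theta)=\int_\theta^1\tau$, with $\tau$ from Lemma 4. The function $e^{-\theta}F(s(\theta))$ is Lipschitz. By (10), for almost every $\theta$,

$$-\frac{d}{d\theta}\Big(e^{-\theta}F(s(\theta))\Big)=e^{-\theta}\Big(F(s(\theta))+\tau(\theta)\,\mathbb E[\rho(s(\theta))]\Big)\ge e^{-\theta}A(\tau(\theta)).$$

Integrating and applying Lemma 4 yields $F(C)\ge F(s(0))\ge\beta\,\mathrm{OPT}$.

The policy $\pi^C$ hires $S(C)$ and retains at least $u$ of the budget, so its revenue is at least $h(S(C),\Phi)$. In part 1, it spends exactly $C$ unless it runs out of eligible users. By (9), it earns at least $F(C)$.

In part 2, it spends more than $C-\delta B$ unless it runs out of eligible users. By (9) and concavity, it earns at least

$$F(C-\delta B)\ge(1-\delta B/C)F(C)\ge(1-2\delta)F(C).$$

Sampling is treated in Appendix A.2. $\Box$

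**Hardness.** To show that $\beta$ is the best ratio for efficient committed policies, we replace the random block by a deterministic one whose cover is hard to find. We use Feige's coverage hardness in the form given by Feige et al. (2004).

**Lemma 6 (Feige 1998, Feige et al. 2004).** *For every constant $N$, given a set system and an integer $K$, it is NP-hard to distinguish the following cases.*

- *Yes: some $K$ sets cover all points.*
- *No: for every $s\le NK$, any $s$ sets cover at most a fraction $1-(1-1/K)^s+1/N$ of the points.*

**Theorem 4.** *Fix $\varepsilon>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time committed policy earns $(\beta+\varepsilon)\mathrm{OPT}$ on all shallow networks with equal costs. For deterministic policies, $\mathrm P\ne\mathrm{NP}$ suffices.*

*Proof:* Suppose such a policy exists. Choose a large constant $N$ and take an instance from Lemma 6. We may assume $K\ge N$, since otherwise exhaustive search decides the instance. We may also assume that $K$ is at most the number of sets.

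Form a block with one influencer per set, one follower per point, and a sure edge for each membership. Build the network $G$ of Section 4.2. It has polynomial size, and its only random edges are the triggers.

Fix the policy's random bits and simulate it with every trigger blocked. Let $S$ be the set it hires. We claim that, with these bits, the policy earns exactly $f(S,\phi)$ on every realization $\phi$. If $S$ does not reach the hub under $\phi$, the feedback agrees with the simulation, and the policy hires $S$. If $S$ reaches the hub, the policy follows the simulation until it reaches the hub too. Because it is committed, it still pays for $|S|$ seeds, and both revenues equal $B-|S|c_0$. This proves the claim. The policy's expected revenue is therefore $\mathbb E[f_{exp}(S)]$, where the expectation is over its random bits.

Accept the instance if $|S|\le NK$ and, in some copy, the influencers of $S$ violate the No bound of Lemma 6. A No instance is never accepted.

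If we do not accept, then either $c(S)>B$ or, by (2) and $K\ge N$, the set $S$ is typical in every copy. Lemma 3 gives

$$\mathbb E[f_{exp}(S)]\le D\Big(\frac\kappa{1-\beta}+O(1/N)\Big)+8D\Pr[\text{accept}].$$

On a Yes instance the block is coverable, so Lemma 2 gives

$$\mathbb E[f_{exp}(S)]\ge(\beta+\varepsilon)\,D\Big(\frac{\kappa}{\beta(1-\beta)}-O(1/N)\Big).$$

Since $\kappa/(\beta(1-\beta))>2$, we accept with probability at least $\varepsilon/8$ when $N$ is large. Repeating the test places NP in RP. If the policy is deterministic, so is the test. $\Box$

## 6. Conclusion

With equal costs, the approach of fixing the seeding budget in advance can be improved from about $0.098$ to $1-e^{-1/e}$, and efficient policies of this kind cannot go further unless $\mathrm{NP}=\mathrm{RP}$. A better efficient guarantee must use feedback to decide when to stop. The same constant gives the exact adaptivity gap for equal costs and independent feedback.

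Two cases are not settled here. With independent feedback and arbitrary costs, the gap lies between $1/\beta$ and $6$. On general networks, we prove only that it is at least $1/\beta$.

## Appendix

### A.1. Equal Costs in Lemma 4

Measure money in units of $c_0$, so that $B=k+u$. We must show that $y(1)\le1$ and $\sum_{1\le i\le B}y(i)\le k$.

Put $r=\kappa/(1-\kappa)<1$. The definition of $k$ in (4a) gives

$$r(k-1)\le u<rk+1.$$

If $k=1$, then $B<3$ and every $y(i)$ equals $1/e$, so both claims hold. Assume $k\ge2$, and let

$$\eta(x)=-\ln\Big(1-\frac{\beta x}{1-\beta}\Big),\qquad 0\le x\le1/r.$$

This function is increasing and convex, with $\eta(0)=0$. Moreover, $-\ln q(w)=1/e+\eta(w/\kappa-1)$ for $w\ge\kappa$. From $q(1)=1/e$ and (1), we obtain

$$\eta(1/r)=1-\frac1e,\qquad \mu:=\int_0^1\eta(x/r)\,dx=1-\frac{1+r}{e}=0.2829\ldots$$

We have $y(i)=1/e+\eta((k-i)/u)$ for $i\le k$, and $y(i)=1/e$ for $i\ge k$. Since $(k-1)/u\le1/r$, these values are well defined and at most one. Their sum is at most

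$$\Sigma(u)=\frac{k+u}{e}+\sum_{j=1}^{k-1}\eta(j/u).$$

The function $\Sigma$ is convex, so it suffices to check the two endpoints.

At $u=r(k-1)$, separate the last term and bound the others by an integral:

$$\Sigma(u)\le\frac{(1+r)(k-1)+1}{e}+\Big(1-\frac1e\Big)+(k-1)\mu=k.$$

For $u=rk+1$, first note that

$$\sum_{j=1}^{k-1}\eta\Big(\frac j{rk}\Big)\le\int_{1/2}^{k-1/2}\eta\Big(\frac x{rk}\Big)dx\le(k-1)\mu.$$

The first inequality is Jensen's. The second holds because the average of a convex function over a concentric subinterval is at most its average over the whole interval. Convexity and $\eta(0)=0$ now give

$$\sum_{j=1}^{k-1}\eta(j/u)\le\frac{rk}{rk+1}(k-1)\mu\le\frac{k(k-1)}{k+1}\,\mu\le\Big(k-\frac43\Big)\mu.$$

Since $(k+u)/e=(1-\mu)k+1/e$, we conclude that $\Sigma(u)\le k+1/e-4\mu/3<k$. $\Box$

### A.2. Sampling in Theorem 3

First suppose that every hire has a ratio of at least $1-\varepsilon/2$ times the maximum. Keep $\rho$ defined as the maximum ratio. The left side of (9) then lies between $1-\varepsilon/2$ times the middle expression and the middle expression itself. Inequality (10) and the concavity of $F$ still hold, so the guarantees lose only the factor $1-\varepsilon/2$.

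Let the network have $n$ users, and let $d$ be the room left below $u$. The gain from $v$ is zero if $v$ is already reached or $d\le0$. Otherwise it always lies between $\min\{1,d\}$ and $n\min\{1,d\}$. By Hoeffding's inequality, $\mathrm{poly}(n,1/\varepsilon)$ simulated cascades per estimate make every choice accurate enough, except with total probability $\varepsilon/(2n)$.

Couple the sampled policy with one that corrects inaccurate choices. If $c_{\min}$ is the least eligible cost, each policy's revenue lies between zero and

$$\min\{n,B-c_{\min}\}\le n\min\{1,B-c_{\min}\}\le n\,\mathrm{OPT}.$$

Inaccurate choices therefore cost at most $(\varepsilon/2)\mathrm{OPT}$ in expectation. Scaling the failure probability by the ratio claimed in Theorem 3 turns this into a relative loss of at most $\varepsilon/2$. $\Box$
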